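# A square-root law for the order of stabilizing controllers of fractional-order interval systems with delay

Claude

*Autonomous unpublished manuscript*

**Abstract:**
This paper asks how few pseudo-states a stabilizing dynamic output feedback controller can have when they may carry different derivative orders. The plant is a Caputo system of order $0<\alpha\le1$. First, suppose that a controller with $N$ pseudo-states of order $\alpha$ stabilizes a detectable interval system with time-varying input delay, with a uniform disturbance gain measured by a condition number $\kappa$. We prove that a controller with two derivative orders and $O(\sqrt N\log(3N\kappa))$ pseudo-states stabilizes the same family. No choice of derivative orders can lower the exponent $1/2$ in the worst case, and the dependence on $\kappa$ cannot be removed. Second, consider a stabilizable and detectable plant with an exponentially unstable mode and a known long input delay $\tau$. The least controller order grows like $\tau$ with one freely chosen derivative order, and like $\sqrt\tau$ with two. If the two orders are $\alpha$ and a fixed $\beta$, the growth is at least linear when $\beta/\alpha$ is rational, and lies between $\sqrt\tau$ and $\sqrt{\tau\log\tau}$ when $\beta/\alpha$ is irrational.

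## 1. Introduction

Fractional-order controllers are commonly motivated by the claim that a few fractional integrators can do the work of many ordinary ones [2]. Their stability theory is well developed, both for a single derivative order [3] and for several [4, 5]. The claim itself has mainly been supported by comparing particular designs.

Time delay is a natural setting in which to test it. One linear time-invariant controller cannot stabilize an exponentially unstable plant for all delays in a long interval $[0,\tau]$ [6]. A known long delay can be compensated by a predictor [7], and stabilizing controllers for fractional delay systems are constructed in [8]. Finite-dimensional controllers are then obtained by approximation, as in [9, 10], which raises the question of how many states are really needed.

Uncertainty adds a further requirement. Linear matrix inequalities for fractional interval systems were given in [11]. Badri and Sojoodi [1] considered interval systems with time-varying input delay and sought a dynamic output feedback controller of prescribed order, to be taken as low as possible. All pseudo-states of their controller have the derivative order of the plant. Their approach, like classical controller reduction [12], aims at sufficient conditions and does not determine how low the order can be.

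The present paper addresses that question. The main contributions are the following.

- A controller of order $N$ that stabilizes a detectable interval system with time-varying delay, with finite condition number $\kappa$, can be replaced by one of order $O(\sqrt N\log(3N\kappa))$ with two derivative orders (Theorem 1).
- No such reduction is possible with one derivative order. In the worst case, further derivative orders gain at most logarithmic factors when $\kappa$ is polynomial in $N$ (Theorem 2).
- For an exponentially unstable, stabilizable and detectable plant with a known delay $\tau$, the least order is $\Theta(\tau)$ with one freely chosen derivative order and $\Theta(\sqrt\tau)$ with two. For fixed orders $\alpha,\beta$, sublinear growth is possible exactly when $\beta/\alpha$ is irrational (Theorems 3 and 4, Corollary 1).

Since $\alpha=1$ is allowed, these results separate fractional-order from integer-order controllers even for classical plants.

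The closest earlier work known to us is [13], where unequal derivative orders are used to shorten exact realizations of a given rational-order transfer function. Our realization step (Lemma 3) is of that kind. It combines a two-dimensional realization [14] with the splitting of exponents of Paterson and Stockmeyer [15]. The new ingredients are approximations that bring a stabilizing controller into a form where this splitting helps, and lower bounds valid for arbitrary real derivative orders. We know of no earlier result of either type. The proofs borrow multipole truncation [16], Tijdeman's growth estimate [17], the sign argument behind parity interlacing [18] and Warren's theorem [19]. The stability conditions of [1] are not used.

Section 2 states the problem and proves the lemmas. Section 3 contains the main results, Section 4 gives two examples, and Section 5 concludes.

**Notations**: Vectors carry the maximum norm, and powers of $s$ are principal powers. The sector $S_\beta=\{0\}\cup\{|\arg w|\le\beta\pi/2\}$ is the image of $\operatorname{Re}s\ge0$ under $s^\beta$. A real rational function is *$\beta$-stable* if it is proper and has no pole in $S_\beta$, and $\|\cdot\|_\infty$ is its supremum there. We write $z=s^\alpha$. The algebra $\mathcal A$ consists of the functions $H=c+\hat h$ with $h\in L^1(0,\infty)$, normed by $|c|+\|h\|_1$, and $H*v=cv+h*v$. The symbol $\lesssim$ hides a constant factor.

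## 2. Preliminaries and problem formulation

Consider the Caputo system

$$D^\alpha x(t)=Ax(t)+Bu(t-d(t)),\qquad y(t)=Cx(t),\qquad 0<\alpha\le1, \tag{1}$$

with $x\in\mathbb R^n$, $u\in\mathbb R^l$ and $y\in\mathbb R^m$. The matrices $A$ and $B$ range over interval matrices. The delay ranges over a given set of bounded nonnegative continuous functions, for instance those with $0\le d\le\tau$ and $\dot d\le\mu<1$, as in [1]. These plants form the *family*, which may consist of a single plant. Stabilizability and detectability mean that $A-BF$ and $A-LC$, respectively, have no eigenvalue in $S_\alpha$ for some $F$ and $L$.

The controller is

$$D^{\beta_i}x_{C,i}=(A_Cx_C+B_Cy)_i\quad(1\le i\le n_c),\qquad u=C_Cx_C+D_Cy, \tag{2}$$

with $0<\beta_i\le1$. We call $n_c$ its *order* and the $\beta_i$ its *derivative orders*, and put $\Lambda(s)=\operatorname{diag}(s^{\beta_i})$. The controller of [1] has all $\beta_i=\alpha$. An integer-order controller has all $\beta_i=1$.

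Solutions are those of the equivalent Volterra equations. The initial data are $x(0)$, $x_C(0)$ and a bounded past input. A *transient*, denoted by $o$, is a signal that tends to zero and is bounded by a constant times the size of the initial data. The controller *stabilizes* the family if $x$ and $x_C$ are transients for every member.

We use the Paley–Wiener theorem [20, Ch. 2]: if $h$ is an integrable matrix kernel and $\det(I-\hat h(s))\ne0$ on $\operatorname{Re}s\ge0$, then $(I-\hat h)^{-1}$ has entries in $\mathcal A$. The first lemma is standard.

**Lemma 1**: (a) Call the system $D^{\beta_i}\xi_i=(M\xi+f)_i$ *stable* if $\det(\Lambda(s)-M)\neq0$ on $\operatorname{Re}s\ge0$. In that case $\xi=o+h*f$ with an integrable kernel $h$.

(b) If (2) stabilizes (1) with $d\equiv\tau$, then

$$\chi(s)=\det\begin{bmatrix}zI-A-BD_CCe^{-\tau s}&-BC_Ce^{-\tau s}\\-B_CC&\Lambda(s)-A_C\end{bmatrix} \tag{3}$$

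has no zero in $\operatorname{Re}s>0$.

**Proof**: (a) The Mittag-Leffler function $E_\beta(-t^\beta)$ decreases from 1 to 0. Its negative derivative $e_\beta$ has transform $1/(1+s^\beta)$. Apply the Paley–Wiener theorem to

$$\xi_i=E_{\beta_i}(-t^{\beta_i})\xi_i(0)+e_{\beta_i}*((M+I)\xi+f)_i.$$

(b) Take zero past input. All solutions are bounded, so they can be transformed at any $s$ with $\operatorname{Re}s>0$. The initial vector is arbitrary, so the matrix in (3) is onto. ∎

In particular, a $\beta$-stable function $R$ of degree $D$ has a stable companion realization with $D$ pseudo-states of order $\beta$, and $R(s^\beta)\in\mathcal A$.

**Lemma 2**: For such a function, $\|R(s^\beta)\|_{\mathcal A}\le(8D+1)\|R\|_\infty$.

**Proof**: Write $H(s)=R(s^\beta)=c+\hat h(s)$. On the right half-plane, $|H'(s)|\lesssim\min(|s|^{\beta-1},|s|^{-\beta-1})$, so $H'$ lies in the Hardy space $H^1$. Hardy's inequality [21], applied to $H'=-\widehat{th}$, gives

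$$\|h\|_1\le\tfrac12\int_{\mathbb R}|H'(\mathrm i\omega)|\,d\omega .$$

On each boundary ray of $S_\beta$, the real and imaginary parts of $R$ are rational functions of the radius, of degree at most $2D$. Each is constant or takes every value at most $2D$ times, so its variation is at most $4D\|R\|_\infty$. The integral is therefore at most $16D\|R\|_\infty$. ∎

**Lemma 3**: Let $P,Q$ be real polynomials in $w=s^\beta$ and $z=s^\alpha$, of degree at most $p$ in $w$ and $q$ in $z$. Suppose that $w^pz^q$ has coefficient 1 in $Q$, and that $Q\ne0$ on $\operatorname{Re}s\ge0$. Then $P/Q$ has a stable realization with $p$ pseudo-states of order $\beta$ and $2q$ of order $\alpha$.

Consequently, an $(\alpha/k)$-stable function of degree $D$ has a stable realization with derivative orders $\alpha/k$ and $\alpha$ and with

$$k-1+2\lfloor D/k\rfloor \tag{4}$$

pseudo-states.

**Proof**: Put $\Pi=(1+w)^p(1+z)^q$. Expand $P/\Pi$ and $Q/\Pi$ in the functions $(1+z)^{-i}(1+w)^{-j}$, $0\le i\le q$, $0\le j\le p$. Call the coefficients $P_{ij}$ and $Q_{ij}$, so that $Q_{00}=1$. With $\xi_{q+1}=\xi'_{q+1}=0$, take

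$$\begin{aligned}
D^\beta\eta_j&=-\eta_j+\eta_{j-1},&&1\le j\le p,\\
D^\alpha\xi_i&=-\xi_i+\xi_{i+1}+\textstyle\sum_jQ_{ij}\eta_j,&&1\le i\le q,\\
D^\alpha\xi'_i&=-\xi'_i+\xi'_{i+1}+\textstyle\sum_jP_{ij}\eta_j,&&1\le i\le q,\\
\eta_0&=y-\xi_1-\textstyle\sum_{j\ge1}Q_{0j}\eta_j,&&u=\xi'_1+\textstyle\sum_jP_{0j}\eta_j .
\end{aligned}\tag{5}$$

At any $s$ with $\operatorname{Re}s\ge0$, the transformed equations make every pseudo-state a multiple of $\eta_0$. They also give $y=(Q/\Pi)\eta_0$ and $u=(P/\Pi)\eta_0$. Thus the transfer function is $P/Q$. Moreover $y=0$ forces all pseudo-states to vanish, which proves stability.

For (4), take $w=s^{\alpha/k}$, $p=k-1$ and $q=\lfloor D/k\rfloor$. Multiply the numerator and the monic denominator by a power of $1+w$, so that the latter has degree $kq+k-1$. Then write $w^{ki+j}=z^iw^j$ with $0\le j<k$. ∎

A function of degree $N$ in $z$ has degree $Nk$ in $w=z^{1/k}$, so (4) alone saves nothing. The next lemma replaces the factor $k$ by logarithms.

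**Lemma 4**: Let $R$ be $\alpha$-stable of degree at most $N$. Let $k\ge1$ be an integer, $\gamma=\alpha/k$ and $0<\delta<1$. There is a $\gamma$-stable $\tilde R$ with $\tilde R(\infty)=R(\infty)$ such that

$$|\tilde R(w)-R(w^k)|\le\delta\|R\|_\infty\ \text{ on }S_\gamma,\qquad \deg\tilde R\lesssim N\log(2k)\log(2Nk/\delta).$$

The implied constant is absolute.

**Proof**: Assume $\|R\|_\infty=1$ and put $G=2+R$. Then $1\le|G|\le3$ on $S_\alpha$ and at infinity. Hence

$$G(z)=G(\infty)\prod_j\frac{z-a_j}{z-b_j},$$

with at most $N$ factors and $a_j,b_j\notin S_\alpha$. Number both sequences by increasing modulus.

*Step 1: pairing zeros and poles.* Let $q(t)=\#\{|a_j|\le e^t\}-\#\{|b_j|\le e^t\}$. Then $\sum_j\big|\log|a_j/b_j|\big|=\int|q|$.

The function $\log|e^t-a|-\max(t,\log|a|)$ is bounded in modulus by $-\log(1-e^{-|t-\log|a||})$, whose integral is $\pi^2/3<4$. Therefore

$$\log|G(e^t)|=V(t)+\epsilon(t),\qquad V'=q,\qquad\|\epsilon\|_1\le8N.$$

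Let $J(t)$ count the numbers $\log|a_j|$ and $\log|b_j|$ in $(t,t+3]$. Then

$$3|q(t)|\le|V(t+3)-V(t)|+3J(t)\le\log3+|\epsilon(t+3)|+|\epsilon(t)|+3J(t).$$

Since $q$ is an integer and $\log3<2$, it follows that $|q(t)|\le|\epsilon(t+3)|+|\epsilon(t)|+3J(t)$. Integration gives $\int|q|\le34N$.

Insert intermediate points on the negative real axis. This writes $G/G(\infty)$ as a product of at most $51N$ factors $(z-a)/(z-b)$ with $a,b\notin S_\alpha$ and $\frac12\le|b/a|\le2$.

*Step 2: one factor.* After a dilation, $a=e^{\mathrm i\varphi}$ and $b=|b|e^{\mathrm i\varphi'}$ with $|\varphi|,|\varphi'|\le\pi$. The factor is the product, over $-k/2<\nu\le k/2$, of $(w-a^{(\nu)})/(w-b^{(\nu)})$, where

$$a^{(\nu)}=e^{\mathrm i(\varphi+2\pi\nu)/k},\qquad b^{(\nu)}=|b|^{1/k}e^{\mathrm i(\varphi'+2\pi\nu)/k}.$$

These points lie outside $S_\gamma$, and $|a^{(\nu)}-b^{(\nu)}|\le8/k$. For $|\nu|\ge2$,

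$$\operatorname{dist}(a^{(\nu)},S_\gamma)\ge\sin(\pi|\nu|/k)\ge2|\nu|/k.$$

Keep the terms with $|\nu|<100$. Split the others into $O(\log 2k)$ groups of consecutive indices of one sign. Each group starts at some $|\nu|=\nu_0\ge100$ and satisfies $|\nu|\le1.01\nu_0$.

Let $g$ be the product over one group, $c$ its first point $a^{(\pm\nu_0)}$, and $r=\nu_0/k$. The poles of $g$ lie within $r/5$ of $c$. On $|w-c|\ge r$, each of its at most $\nu_0/50$ terms differs from 1 by at most $10/\nu_0$. So $|g-1|\le e^{1/5}-1<1/4$ there.

The sector $S_\gamma$ lies in $|w-c|\ge2r$. By Cauchy's estimates, truncating the series of $g$ in $(w-c)^{-1}$ at degree $h$ causes a relative error of at most $2^{-h}$ on $S_\gamma$.

*Step 3: assembly.* There are $O(N\log2k)$ groups in all. A choice $h\lesssim\log(2Nk/\delta)$ gives a product $\tilde G$ of the required degree with $|\tilde G(w)-G(w^k)|\le\delta$ on $S_\gamma$. It has no pole in $S_\gamma$, and $\tilde G(\infty)=G(\infty)$. Take $\tilde R(w)=\frac12\big(\tilde G(w)+\overline{\tilde G(\bar w)}\big)-2$. ∎

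Under extra hypotheses, the small derivative order $\alpha/k$ can be exchanged for a fixed one.

**Lemma 5**: Let $0<\beta\le1$ with $\beta/\alpha$ irrational, and let $0<\varepsilon<1$. There is $c_0=c_0(\alpha,\beta,\varepsilon)$ with the following property. Let $k,K\ge3$ be integers with $K\ge c_0k\log K$, and put $\gamma=\alpha/k$. Let $R(w)$ be real rational of degree at most $Kk$, and assume that:

- $|R|\le1$ for $|w|\ge3$ and for $|w|\le1/3$;
- its poles lie in $\frac12\le|w|\le2$, at distance at least $1/K$ from $S_\gamma$.

Then some stable system with $12K$ pseudo-states of orders $\alpha$ and $\beta$ has a transfer function within $\varepsilon$ of $R(s^\gamma)$ on $\operatorname{Re}s\ge0$, with the same value at infinity.

**Proof**: Put $\xi=\gamma\log s$, so that $w=e^\xi$ and $|\operatorname{Im}\xi|\le\pi/(2k)$. Define

$$M=2K(\alpha+\beta)/\gamma,\qquad h=2K^2+2K,\qquad a=h/(M\log M).$$

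We have $2Kk\le M\le4Kk/\alpha$. Hence $M$ and $a$ are as large as we wish once $c_0$ is large. Write $M=M_0+\vartheta$ with $M_0$ an integer and $1\le\vartheta<2$.

Complete the poles of $R$ to a list $w_1,\dots,w_{2M_0}$ by copies of a point of $[-2,-\frac12]$, chosen so that $\prod|w_j|=1$. This is possible because at least half of the list consists of added points. Set

$$Q=(e^{\vartheta\xi}+e^{-\vartheta\xi})\,w^{-M_0}\prod_j(w-w_j),\qquad P=RQ .$$

Without the first factor, $P$ and $Q$ are Laurent polynomials bounded by $e^4M^{M_0}$ on $|w|=M^{\pm1}$. By Cauchy's estimates, each of $P,Q$ is a sum of at most $4M$ terms $c_\lambda e^{\lambda\xi}$ with

$$|\lambda|=M-d,\qquad d\in\{0\}\cup[1,M],\qquad|c_\lambda|\le e^4M^d .$$

The nonzero numbers $(i\alpha+j\beta)/\gamma$ with $|i|,|j|\le K$ are distinct, by irrationality. They form $h$ pairs $\pm\mu_\nu$ in $[-M/2,M/2]$. In each term with $d\ge1$, replace $e^{\lambda\xi}$ by the value at $\mu=\lambda$ of the polynomial interpolating $\mu\mapsto e^{\mu\xi}$ at these nodes. This value is a real linear combination of the functions $e^{\pm\mu_\nu\xi}$. Call the results $\tilde P,\tilde Q$.

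Hermite's formula on the circle $|\mu|=r\ge M$ bounds the error of one replacement by

$$Me^{r|\xi|}\prod_{\nu=1}^h\frac{|\lambda^2-\mu_\nu^2|}{r^2-\mu_\nu^2}.$$

Each factor is at most $\max(\lambda^2/r^2,1/3)$. This is at most $e^{-d/M}$ for $r=M$, and at most $e^{-1}$ for $r=2M$. Thus $\mathcal E=|P-\tilde P|+|Q-\tilde Q|$ satisfies both

$$\mathcal E\le8e^4M^{3-a}e^{M|\xi|}\qquad\text{and}\qquad\mathcal E\le8e^4M^{2+(1-a)M}e^{2M|\xi|}. \tag{6}$$

Suppose first that $|\operatorname{Re}\xi|\ge2\log M$. Then $|R|\le1$ and $|Q|\ge\frac12e^{M|\operatorname{Re}\xi|}$. Also

$$M|\xi|-M|\operatorname{Re}\xi|\le\frac{\pi^2M}{16k^2\log M}\le\frac{\pi^2a}{2\alpha^2}\le\frac a2\log M.$$

The first bound in (6) gives $\mathcal E\le16e^4M^{3-a/2}|Q|$.

Suppose next that $|\operatorname{Re}\xi|\le2\log M$. The distance assumption gives $|Q|\ge M^{-4M}$. The coefficient bound gives $|P|\le M^{4M}$, so $|R|\le M^{8M}$. The second bound in (6) gives $\mathcal E\le M^{(8-a)M}$.

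In both cases $(1+|R|)\mathcal E\le\frac\varepsilon2|Q|$ for large $c_0$. Hence $\tilde Q\ne0$ and $|\tilde P/\tilde Q-R|\le\varepsilon$.

After multiplication by $e^{M\xi}=s^{2K(\alpha+\beta)}$, both functions are polynomials of degree at most $4K$ in each of $s^\alpha$ and $s^\beta$. Their extreme terms were not altered. So the denominator has leading coefficient 1 and constant term $\pm1$, and the value at infinity is preserved. Lemma 3 finishes the proof. ∎

The lower bound for long delays uses a form of Tijdeman's estimate [17].

**Lemma 6**: Let $\mathcal K$ be compact in $\operatorname{Re}s>0$, and let $I\subset(0,\infty)$ be a compact interval of positive length. There is $c=c(\mathcal K,I)$ such that

$$\max_{\mathcal K}|f|\le e^{cT}\max_I|f|$$

for every $f(s)=\sum_{i=1}^Tc_is^{\mu_i}$ with $0\le\mu_i\le T$.

**Proof**: Regard $f$ as an entire function of $\xi=\log s$. Shrink $I$ so that $\log I$ lies in the unit disc about its midpoint $\xi_0$. Let $M(r)=\max_{|\xi-\xi_0|\le r}|f|$.

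The functions $g_i=T^{-i}\prod_{j\le i}(\partial_\xi-\mu_j)f$ satisfy $g_i'=\mu_{i+1}g_i+Tg_{i+1}$ and $g_T=0$. Cauchy's estimates give $|g_i(\xi_0)|\le2^iM(1)$. Gronwall's inequality along rays yields $M(r)\le2^Te^{2Tr}M(1)$.

The two-constants theorem, in the disc of radius 2 slit along $\log I$, gives $M(1)\le(\max_I|f|)^\theta M(2)^{1-\theta}$ with $\theta=\theta(I)>0$. Combining the two inequalities proves the claim. ∎

## 3. Main results

We first reduce the order of a given robust controller. We then study the least order under a long delay.

### 3.1. *Robust stabilization with reduced order*

Take a controller (2) with $N$ pseudo-states of order $\alpha$ and with $(A_C,C_C)$ detectable. Output injection rewrites it as

$$Y*u=X*y+e, \tag{7}$$

where $e$ is a transient. The entries of $X(z)$ and $Y(z)$ are $\alpha$-stable of degree at most $N$, and $Y(\infty)=I$.

We say that such a pair $(X,Y)$ has *gain* $g\ge1$ on the family if, for every member and every locally bounded $e$, the solutions of (1) and (7) satisfy

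$$\sup_{[0,t]}|(y,u)|\le c\,\|\text{initial data}\|+g\sup_{[0,t]}|e|,\qquad\limsup_{t\to\infty}|(y,u)|\le g\limsup_{t\to\infty}|e|. \tag{8}$$

The constant $c$ may depend on the member. The *condition number* $\kappa\ge1$ is $g$ times the largest norm $\|\cdot\|_\infty$ of an entry of $X$ or $Y$.

**Theorem 1**: Suppose that every member of the family (1) is detectable, and that a pair $(X,Y)$ as above has finite condition number $\kappa$. Then the family is stabilized by a controller (2) with derivative orders $\alpha$ and $\alpha/k$, for a suitable integer $k$, and with

$$n_c\le c_1\sqrt N\,\log(3N\kappa).$$

The constant $c_1$ depends only on the numbers of inputs and outputs.

**Proof**: Put $\ell=\log(3N\kappa)$, $k=\lceil\sqrt N\ell\rceil$ and $\delta=e^{-a\ell}$, with $a\ge6$ to be fixed. Apply Lemma 4 to every entry. This gives $\tilde X,\tilde Y$ with entries of degree $D\lesssim aN\ell^2$ in $w=s^{\alpha/k}$.

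Each entry of the error has degree at most $Nk+D\lesssim ae^{4\ell}$ in $w$. By Lemma 2, its norm in $\mathcal A$ is $\lesssim ae^{(5-a)\ell}/g$. Choose $a=a(l,m)$ so that this norm is at most $1/(2g(l+m))$.

Realize each entry of $\tilde X$ and $I-\tilde Y$ by Lemma 3, and connect the blocks as

$$u=\tilde X*y+(I-\tilde Y)*u+o .$$

Here $o$ is the free response of the blocks. Since $\tilde Y(\infty)=I$, there is no algebraic loop, so this is a controller of the form (2). By (4), its order is at most $l(l+m)(k+2D/k)\lesssim\sqrt N\ell$.

The new loop satisfies (7) with $e=(\tilde X-X)*y+(Y-\tilde Y)*u+o$. The first inequality in (8) bounds $(y,u)$ by a multiple of the initial data. The second gives $\limsup|(y,u)|\le\frac12\limsup|(y,u)|$. Thus $(y,u)$ is a transient.

By Lemma 1(a), the pseudo-states of all blocks are transients. So is $x$, because $D^\alpha x=(A-LC)x+Ly+Bu(t-d(t))$. ∎

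The next theorem shows that the square root, the second derivative order and the dependence on $\kappa$ are all needed. Its lower bounds carry over to any family containing the stated plant.

**Theorem 2**: Fix $\alpha$ and $N\ge1$. There is a set of delay-free single-input single-output plants, each satisfying the hypotheses of Theorem 1 with degree at most $2N+1$ and $\kappa\lesssim N^2$, such that:

(a) for one of them, every stabilizing controller (2) has $n_c^2+n_c\ge N/\log_2(4eN^2)$;

(b) for one of them, every stabilizing controller with a single derivative order has $n_c\ge N$.

Moreover, without a bound on $\kappa$:

(c) some minimal delay-free single-input single-output plant with $N+1$ pseudo-states requires $n_c\ge\alpha N$, whatever the derivative orders.

**Proof**: Let $b_p=(z-p)/(z+p)$ and $p_i=2\cdot4^i$. For $\mathcal S\subset\{1,\dots,N\}$, take a minimal realization of $\mathcal N/\mathcal M$, where

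$$\mathcal M=\prod_{i\in\mathcal S}b_{p_i},\qquad\mathcal N=\frac{4^{N+1}}{z+4^{N+1}}\prod_{i=1}^Nb_{4^i}.$$

With $\mathcal M_i=\mathcal M/b_{p_i}$, define

$$X=-\sum_{i\in\mathcal S}\frac{\mathcal M_i(z)}{\mathcal M_i(p_i)\mathcal N(p_i)},\qquad Y=\frac{1+X\mathcal N}{\mathcal M}.$$

The points involved are distinct powers of 2. Hence

$$|\mathcal M_i(p_i)\mathcal N(p_i)|\ge\frac23\prod_{j\ge1}\Big(\frac{2^j-1}{2^j+1}\Big)^2>0.$$

So $X$ and $Y$ are analytic and $O(N)$ on $\operatorname{Re}z\ge0$. They have degree at most $2N+1$, and $Y(\infty)=1$.

Let $y_0$ be the free output of the plant. The signal $\mathcal M*y_0$ is a transient, since it is $E_\alpha(-t^\alpha)x(0)$ filtered by the $\alpha$-stable matrix $(1+z)\mathcal MC(zI-A)^{-1}$. Equation (7) therefore gives $u=\mathcal M*e+o$ and $y=\mathcal N*e+o$. Lemma 2 yields $g\lesssim N$, so $\kappa\lesssim N^2$.

Now write a plant as $b(z)/a(z)$ with $a$ monic. Write a stabilizing controller as $P/Q$ with $Q=\det(\Lambda-A_C)$. By Lemma 1(b), $\chi=aQ-bP$ has no zero on $(0,\infty)$, and it is positive for large $s$. At the points $s_i=4^{i/\alpha}$ we have $b=0$, so

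$$\operatorname{sign}Q(s_i)=\operatorname{sign}a(4^i)=(-1)^{\#\{j\in\mathcal S:\,j\ge i\}},\qquad1\le i\le N. \tag{9}$$

All $2^N$ sign patterns occur as $\mathcal S$ varies.

(a) Let $r\ge1$ be the largest of the least stabilizing orders of these plants. Adding decoupled stable states, we may take every controller of order $r$. With $t_j=4^{\beta_j/\alpha}$, the number $Q(s_i)=\det(\operatorname{diag}(t_j^{\,i})-A_C)$ is a polynomial of degree at most $rN$ in the $v=r^2+r$ variables $(t,A_C)$.

Warren's theorem [19] states that $N\ge v$ real polynomials of degree at most $D$ in $v$ variables have at most $(4eDN/v)^v$ strict sign patterns. Therefore $v>N$ or $2^N\le(4eN^2)^v$. Either case proves (a).

(b) Take $\mathcal S=\{1,\dots,N\}$. By (9) and $Q(+\infty)>0$, the function $Q$ has at least $N$ positive zeros. With a single derivative order $\beta$, it is a polynomial of degree $n_c$ in $s^\beta$.

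(c) Consider the plants $(z-1)/\big((z-1-\epsilon)(z+1)^N\big)$. Suppose that, along a sequence $\epsilon\downarrow0$, they are stabilized by controllers of a fixed order $n_c<\alpha N$. As functions of $\xi=\log s$, both $P$ and $Q$ are annihilated by

$$\prod_{I\subset\{1,\dots,n_c\}}\Big(\partial_\xi-\sum_{i\in I}\beta_i\Big).$$

Normalize their joint Cauchy data at $\xi=0$ and pass to a subsequence. The pairs converge locally uniformly to a nonzero pair $(P_*,Q_*)$ of exponential polynomials with exponents in $[0,n_c]$.

The normalized functions $\chi$ have no zero in $|\operatorname{Im}\xi|<\pi/2$. Their limit $(z-1)[(z+1)^NQ_*-P_*]$ vanishes at $\xi=0$. By Hurwitz's theorem it vanishes identically, so $P_*=(1+e^{\alpha\xi})^NQ_*$ with $Q_*\neq0$. Thus $P_*$ has an exponent at least $\alpha N$, a contradiction. ∎

### 3.2. *Least order under a long delay*

In this subsection the nominal plant is fixed, and constants may depend on it. Let $T_c$ be the number of distinct sums $\sum_{i\in I}\beta_i$ over subsets $I\subset\{1,\dots,n_c\}$. Note that $T_c\ge n_c+1$.

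**Theorem 3**: Suppose that $A$ has an eigenvalue $p^\alpha$ with $\operatorname{Re}p>0$. There is $c>0$ such that every controller (2) stabilizing (1) with $d\equiv\tau$ satisfies $T_c\ge c\tau$.

**Proof**: Expand (3) as $\chi=\sum_{j=0}^n\chi_j(s)e^{-j\tau s}$. Each $\chi_j$ has the form required in Lemma 6, with $T=(n+1)T_c$. The function $\chi_0=\det(zI-A)\det(\Lambda-A_C)$ is nonzero and vanishes at $p$. Since $\chi(p)\ne0$, some $\chi_j$ with $j\ge1$ is nonzero.

Suppose that $T/\tau\to0$ along a sequence of delays and stabilizing controllers. For each of them, define

$$m_j(r)=\log\max_{[r,2r]}|\chi_j|,\qquad\Theta(r)=\frac{\max_{j\ge1}m_j(r)-m_0(r)}{\tau r}.$$

The function $\Theta$ is continuous and tends to 0 as $r\to\infty$. Let $r$ be the least number in $[1,\infty)$ with $\Theta(r)\le1$. Then either $r=1$ or $\Theta(r)=1$. Put $m_*=\max_jm_j(r)$ and

$$U(s)=\frac{\log|\chi(rs)|-m_*}{\tau r}.$$

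By Lemma 1(b), $U$ is harmonic in $\operatorname{Re}s>0$.

Along a subsequence, $(m_j(r)-m_*)/(\tau r)\to c_j\in[-\infty,0]$. Here $\max_jc_j=0$ and $c_0\ge-1$. Lemma 6, applied to $\chi_j(rs)$, gives

$$\limsup U(s)\le V(\operatorname{Re}s),\qquad V(\sigma)=\max_j(c_j-j\sigma), \tag{10}$$

locally uniformly.

At all but finitely many $\sigma_0>0$, a single index $j$ attains the maximum in $V$. Let $I$ be a sufficiently small interval about such a point. Lemma 6 provides $\sigma\in I$ with $\log|\chi_j(r\sigma)|\ge m_j(r)-O(T)$. At this point the $j$th term of $\chi$ exceeds all the others by a factor tending to infinity. Hence $U(\sigma)-V(\sigma)\to0$.

By Harnack's principle, a further subsequence of $U$ converges locally uniformly to a harmonic function $U_*$. It agrees with $V$ at a point of every such interval. Therefore $U_*=V$ on $(0,\infty)$.

Thus $V$ is both real analytic and piecewise affine, so it is affine. Since $c_0$ is finite, $V=c_0$ for large $\sigma$, and hence everywhere. Letting $\sigma\to0$ gives $c_0=\max_jc_j=0$. It follows that $\limsup\Theta(r)\le0$, so eventually $r=1$.

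By (10) and the maximum principle, $U_*\equiv0$. But $r=1$ and $\chi_0(p)=0$ imply

$$U_*(p)\le\max_{j\ge1}(c_j-j\operatorname{Re}p)\le-\operatorname{Re}p<0,$$

a contradiction. ∎

The matching construction starts from an approximate Bézout identity.

**Lemma 7**: Let $\lambda_1,\dots,\lambda_b\in S_\alpha\setminus\{0\}$ be a list closed under conjugation. Put $\mathcal M=\prod_i\frac{z-\lambda_i}{z+1}$, and let $0<\varepsilon<1$. For all large $\tau$ there are stable scalar systems $\Phi,\Psi$ with $\Phi(\infty)=1$, $\Psi(\infty)=0$ and

$$|\mathcal M\Phi+\Psi e^{-\tau s}-1|\le\varepsilon\quad\text{on }\operatorname{Re}s\ge0. \tag{11}$$

They can be chosen in each of the following ways:

(a) with $O(\tau)$ pseudo-states of one order $\alpha/k_0$, where the integer $k_0$ does not depend on $\tau$;

(b) with $O(\sqrt\tau)$ pseudo-states of orders $\alpha$ and $\alpha/\lceil\sqrt\tau\rceil$;

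(c) with $O(\sqrt{\tau\log\tau})$ pseudo-states of orders $\alpha$ and $\beta$, for any fixed $\beta\in(0,1]$ with $\beta/\alpha$ irrational.

**Proof**: The case $b=0$ is trivial. Otherwise let $\rho\ge8$, let $k\ge4\rho$ be an integer, and put

$$\gamma=\frac\alpha k,\qquad w=s^\gamma,\qquad\zeta=\frac{w-1}{\gamma\rho},\qquad\zeta_i=\frac{\lambda_i^{1/k}-1}{\gamma\rho}.$$

For $w\in S_\gamma$ we have $|\operatorname{Im}\zeta|\le2(1+|\zeta|)/\rho$. Consequently

$$|1+\zeta^2|\ge(1-16/\rho^2)(1+|\zeta|^2). \tag{12}$$

Also $|\zeta_i|\lesssim1/\rho$, uniformly in $k$. Fix $\rho$ so large that

$$\Big(\frac{1+\max|\zeta_i|^2}{1-16/\rho^2}\Big)^b\le\frac32.$$

For an integer $J\ge1$, define

$$W=1-\prod_{i=1}^b\Big[1-\Big(\frac{1+\zeta_i^2}{1+\zeta^2}\Big)^J\Big].$$

This function is $\gamma$-stable, and $|W|\le2^b(3/2)^J(1+|\zeta|^2)^{-J}$ on $S_\gamma$.

The function $e^{\tau s}=\exp(\tau(1+\gamma\rho\zeta)^{1/\gamma})$ is analytic on $|\zeta|\le2$ and bounded there by $\Gamma=\exp(e^{2\rho}\tau)$. Let $E(\zeta)$ be its Taylor polynomial of degree $J-1$. Its $j$th coefficient is at most $\Gamma2^{-j}$ in modulus. Treating $|\zeta|\le1$ and $|\zeta|\ge1$ separately, we obtain $|Ee^{-\tau s}-1|\le3\Gamma|\zeta|^J$ on $\operatorname{Re}s\ge0$.

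Set $\Psi=WE$ and $\Phi=(1-W)/\mathcal M$. The zeros of $\mathcal M(w^k)$ in $S_\gamma$ are the points $\lambda_i^{1/k}$, and $1-W$ cancels them. Thus $\Phi$ and $\Psi$ are $\gamma$-stable of degree at most $2bJ+bk$, with the required values at infinity. Since $|\zeta|/(1+|\zeta|^2)\le\frac12$,

$$|\mathcal M\Phi+\Psi e^{-\tau s}-1|=|W|\,|Ee^{-\tau s}-1|\le3\cdot2^b\,\Gamma\,(3/4)^J. \tag{13}$$

Choose $J=O(\tau)$, independently of $k$, so that the right side is at most $\varepsilon/2$.

For (a), take $k=\lceil4\rho\rceil$ and use companion realizations. For (b), take $k=\lceil\sqrt\tau\rceil$ and use (4).

For (c), take $k=\lceil\sqrt{\tau/\log\tau}\rceil$ and $K=\lceil c\sqrt{\tau\log\tau}\rceil$ with $c$ large. We check the remaining hypotheses of Lemma 5. The poles of $\Phi,\Psi$ are among $1\pm\mathrm i\gamma\rho$ and the nonprincipal $k$th roots of the $\lambda_i$. Their moduli tend to 1, and their distance from $S_\gamma$ is at least a constant times $1/k$.

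For $|w|\ge3$ or $|w|\le1/3$ we have $|\zeta|\ge8/3$, so $|\zeta|/|1+\zeta^2|\le\frac12$. On these sets $|1-W|\le2^b$ and $|\Psi|\le2^{b+1}\Gamma(3/4)^J\le1$. The function $1/\mathcal M(w^k)$ is also bounded there, uniformly for large $k$. Apply Lemma 5 to fixed multiples of $\Phi$ and $\Psi$, with a tolerance small enough to preserve (11). ∎

**Theorem 4**: Let $(A_0,B_0)$ be stabilizable and $(A_0,C)$ detectable. For all large $\tau$, and for each of the options (a)–(c) of Lemma 7, the plant with $A=A_0$, $B=B_0$ and $d\equiv\tau$ is stabilized by a controller (2) of that size and with those derivative orders.

For some $\delta>0$ depending on the controller, it also stabilizes every plant (1) with $|A-A_0|\le\delta$, $|B-B_0|\le\delta$ and $\sup_t|d(t)-\tau|\le\delta$.

**Proof**: We use a modified Smith predictor [7]. Let the $\lambda_i$ be the eigenvalues of $A_0$ in $S_\alpha\setminus\{0\}$, with multiplicity. Take $\Phi,\Psi$ from Lemma 7, with $\varepsilon$ to be fixed independently of $\tau$. Put $\sigma=\varepsilon/(2n\tau^\alpha)$ and

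$$\varphi=\Big(\frac z{z+\sigma}\Big)^n,\qquad\theta=1-\varphi\mathcal M\Phi,\qquad\psi=1-\varphi+\varphi\Psi,\qquad\Xi=\big[(zI-A_0)^{-1}B_0\varphi\mathcal M\big]\Phi .$$

The bracket is $\alpha$-stable of bounded degree. The factor $\varphi$ cancels a possible pole at zero.

The functions $\theta$, $\psi$ and $\Xi$ have integrable kernels. So does

$$\Delta=\psi e^{-\tau s}-\theta=(1-\varphi)(e^{-\tau s}-1)+\varphi(\mathcal M\Phi+\Psi e^{-\tau s}-1).$$

On $\operatorname{Re}s\ge0$ we have $|\varphi|\le1$, $|1-\varphi|\le n\sigma/|z|$ and $|e^{-\tau s}-1|\le2\tau^\alpha|z|$. Hence $|\Delta|\le2\varepsilon$ there.

Fix stabilizing gains $F$ and $L$. Define the controller by

$$v=-F\hat x,\qquad\hat x=(zI-A_0+LC)^{-1}\big[B_0v+L(y+C\Xi v)\big],\qquad u=\psi v. \tag{14}$$

It consists of $l$ copies each of $\Phi$ and $\Psi$, together with $\alpha$-stable blocks of bounded degree. In case (a), realize the latter with derivative order $\alpha/k_0$. There is no algebraic loop, and the order is as claimed. All blocks are stable, so their initial states only add transients to $v$ and $u$.

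Put $\bar x=x+\Xi*v$, and let $\hat x$ be the zero-state response in (14). Then

$$D^\alpha\bar x=A_0\bar x+B_0v+B_0\Delta*v+f+o,\qquad D^\alpha\hat x=A_0\hat x+B_0v+LC(\bar x-\hat x),$$

where $v=-F\hat x+o$ and

$$f=(A-A_0)(\bar x-\Xi*v)+B(\psi*v)(t-d(t))-B_0(\psi*v)(t-\tau).$$

Here $\psi*v$ is extended by zero to negative times.

For $\Delta=0$ this is the delay-free observer loop, which is stable and independent of $\tau$. Choose $\varepsilon$ so that $2\varepsilon$ times its frequency-domain gain from the plant input to $v$ is less than 1. Lemma 1(a) and the Paley–Wiener theorem then give

$$Z:=(\bar x,\hat x,v)=o+h*f$$

with $h$ integrable. For the nominal plant $f=0$, so $Z$ is a transient.

For the perturbed plant, recall that translation is continuous in $L^1$. Hence $\sup_{[0,t]}|f|\le\omega(\delta)\sup_{[0,t]}|Z|$, where $\omega(\delta)\to0$ as $\delta\to0$. The shifted kernels have uniformly small tails, so the same inequality holds for upper limits when $Z$ is bounded. If $\omega(\delta)\|h\|_1<1$, then $Z$ is again a transient. So are $x=\bar x-\Xi*v$ and the pseudo-states of all blocks. ∎

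**Corollary 1**: Let the plant be stabilizable and detectable, with an eigenvalue $p^\alpha$ such that $\operatorname{Re}p>0$, and let $d\equiv\tau$. As $\tau\to\infty$, the least order $n_c^*$ of a stabilizing controller (2) obeys the bounds in Table 1.

Table 1. Least controller order under a long known input delay.

| Derivative orders allowed | Least order |
|---|---|
| one, freely chosen | $n_c^*=\Theta(\tau)$ |
| two, freely chosen | $n_c^*=\Theta(\sqrt\tau)$ |
| $\alpha$ and a fixed $\beta$, with $\beta/\alpha$ rational | $n_c^*\gtrsim\tau$ |
| $\alpha$ and a fixed $\beta$, with $\beta/\alpha$ irrational | $\sqrt\tau\lesssim n_c^*\lesssim\sqrt{\tau\log\tau}$ |
| unrestricted | $\log\tau\lesssim n_c^*\lesssim\sqrt\tau$ |

**Proof**: Theorem 4 gives the upper bounds. With one derivative order, $T_c=n_c+1$. With two, $T_c\le(n_c/2+1)^2$. If both are integer multiples of a fixed $\gamma$, then $T_c\le n_c/\gamma+1$. In all cases $T_c\le2^{n_c}$. Theorem 3 now gives the lower bounds. ∎

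**Remark 1**: As in [1], the order counts pseudo-states, that is, ideal fractional integrators. A fractional integrator has infinite memory, and the controllers above have about $n_c^2$ coefficients. No saving in the cost or precision of a digital implementation is claimed.

## 4. Numerical examples

Both examples are exact calculations, and no simulation is involved.

### 4.1. Example 1

Let $\alpha=0.1$ and $w=s^{0.1}$. Consider the delay-free plant $b/a$ with 100 pseudo-states, in controllable canonical form, where

$$b(w)=\prod_{i=1}^{99}(w-2i),\qquad a(w)=(w+1)\prod_{i=1}^{99}(w-2i-1).$$

As in (9), the determinant $\det(\Lambda-A_C)$ of a stabilizing controller has at least 99 positive zeros. Descartes' rule of signs for real exponents gives $T_c\ge100$. Thus one derivative order, whatever its value, requires $n_c\ge99$, and two require $n_c\ge18$.

Pole placement gives $P,Q$ of degree at most 99, with $Q$ monic of degree 99, such that $aQ-bP=(w+1)^{199}$. Use the equations (5) with derivative orders $0.1$ and $1$ and with $p=q=9$.

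At any $s$ with $\operatorname{Re}s\ge0$, a null vector of the closed loop satisfies $bx_1=Q\eta_0/\Pi$ and $ax_1=P\eta_0/\Pi$. Since $aQ-bP\ne0$, this vector vanishes, so the loop is stable. The controller has **27** pseudo-states, whereas the least order with the structure of [1] is **99**.

### 4.2. Example 2 (long delay)

Consider the integer-order plant $\dot x=x+u(t-\tau)$, $y=x$, with $\tau\ge1$. In the proof of Lemma 7, take

$$\rho=8,\qquad J=\lceil2.5(e^{16}\tau+2)\rceil,\qquad k=\lceil2\sqrt J\rceil.$$

Then $\zeta=k(s^{1/k}-1)/8$ and $W=(1+\zeta^2)^{-J}$. Use the controller

$$v=-2\Big(y+\frac{1-W}{s-1}\,v\Big),\qquad u=WE\,v.$$

By (12), the error $\Delta=W(Ee^{-\tau s}-1)$ satisfies $|\Delta|\le3\exp(e^{16}\tau)(2/3)^J<\frac12$ on $\operatorname{Re}s\ge0$. Hence $s+1+2\Delta$ has no zero there, and the loop is stable by the argument of Theorem 4.

By (4), the order is at most $2k+8J/k<4\cdot10^4\sqrt\tau$. By Theorem 3, integer-order controllers need an order at least proportional to $\tau$. The constant has not been optimized, so the advantage shown here is asymptotic.

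## 5. Conclusion

A second derivative order reduces a robustly stabilizing controller of order $N$ and condition number $\kappa$ to order $O(\sqrt N\log(3N\kappa))$, for detectable interval systems with time-varying input delay. The exponent $1/2$ is optimal in the worst case, however many derivative orders are used. For exponentially unstable, stabilizable and detectable plants with a long known delay, the least order is $\Theta(\tau)$ with one freely chosen derivative order and $\Theta(\sqrt\tau)$ with two. With fixed orders $\alpha$ and $\beta$, sublinear growth occurs exactly when their ratio is irrational.

Two questions about long delays are left open. One is whether the factor $\sqrt{\log\tau}$ is needed for a fixed irrational ratio. The other is whether three or more derivative orders can improve on $\sqrt\tau$.
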